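# Sageflow Revisited: A Short Proof of Convergence under Both Stragglers and Adversaries

Claude

*Autonomous unpublished manuscript*

## A Setting and main result

This note gives a short proof of the convergence bound for Sageflow, Theorem 1 of Park, Han, Choi and Moon [4]. The bound and its assumptions are taken in the form used in Section L of the supplementary material of [4], and equation numbers quoted from [4] refer to that supplement.

The idea is to average over the devices before iterating the local updates. A global round then becomes one scalar sequence, and the error term of the theorem is exactly the fixed point of the recursion that bounds it.

### A.1 The scheme

**Local updates:** Fix an initial model $\mathbf w_0$ and an integer $E\ge1$. A benign device $k$ that receives the global model in round $i$ sets $\mathbf w_i^0(k)=\mathbf w_i$ and computes

$$\mathbf w_i^{j+1}(k)=\mathbf w_i^j(k)-\eta\nabla F_k\big(\mathbf w_i^j(k),\xi_i^j(k)\big),\qquad 0\le j<E,$$

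where $\xi_i^j(k)$ is a random mini-batch. It returns $\mathbf w_i^E(k)$. An adversarial device returns an arbitrary vector, also written $\mathbf w_i^E(k)$.

**Aggregation:** Let $U_t^{(i)}$ be the set of devices whose models start in round $i$ and arrive in round $t\ge i$. Those that pass the entropy filter form a benign set $B_t^{(i)}$ and an adversarial set $M_t^{(i)}$. With $0<\gamma\le1$, the server computes

$$\mathbf w_{t+1}=(1-\gamma)\mathbf w_t+\gamma\sum_{i=0}^t\alpha_t^{(i)}\sum_{k\in B_t^{(i)}\cup M_t^{(i)}}\beta_{t,i}^{(k)}\,\mathbf w_i^E(k).\tag{1}$$

The weights $\alpha_t^{(i)}$ are nonnegative, vanish on empty groups, and sum to one over $i$. The weights $\beta_{t,i}^{(k)}$ are nonnegative and sum to one within each nonempty group. Sageflow takes

$$\alpha_t^{(i)}\propto\frac{\sum_{k\in B_t^{(i)}\cup M_t^{(i)}}m_k}{(t-i+1)^\lambda},\qquad \beta_{t,i}^{(k)}\propto\frac{m_k}{F_{pub}(\mathbf w_i^E(k))^\delta},$$

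where $m_k$ is the size of the local dataset and $F_{pub}$ is the loss on the server's public data. The proof does not use these two formulas.

### A.2 Assumptions

Write

$$\varepsilon_i^j(k)=\big\|\nabla F_k(\mathbf w_i^j(k),\xi_i^j(k))-\nabla F(\mathbf w_i^j(k))\big\|^2$$

for the squared gradient error of a benign update, and set it to zero if that update is not performed.

**Assumption 1** *The global loss $F$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$ and minimizer $\mathbf w^*$.*

**Assumption 2** *For all $i,j,k$, we have $\mathbb E[\varepsilon_i^j(k)]\le\rho_1$.*

Since the weights may be random, we must also say how they interact with the noise. Let $p_t(i,k)=\alpha_t^{(i)}\beta_{t,i}^{(k)}$ for $k\in B_t^{(i)}$, and $p_t(i,k)=0$ otherwise. We treat two cases together.

**Case I (the setting of the proof in [4]):** The noise bound still holds given the weight: $\mathbb E[\varepsilon_i^j(k)\mid p_t(i,k)]\le\rho_1$. For nonrandom weights this is just Assumption 2. It also holds for arbitrary weights if $\varepsilon_i^j(k)\le\rho_1$ almost surely.

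**Case II (arbitrary weights):** The filter and the weights may depend on the noise in any way. The arrival sets $U_t^{(i)}$ are fixed in advance, at most $K$ models arrive per round, and $K\eta\mu\le1$.

### A.3 Convergence bound

As in [4], the effects of stragglers and adversaries are measured by

$$G_t=\sum_{i=0}^{t}\alpha_t^{(i)}[F(\mathbf w_i)-F(\mathbf w_t)],\qquad \Omega_t^{(i)}=\sum_{k\in M_t^{(i)}}\beta_{t,i}^{(k)}[F(\mathbf w_i^E(k))-F(\mathbf w^*)].$$

For $T\ge1$, put $G_{max}=\max_{0\le t\le T}G_t$ and $\Omega_{max}=\max_{0\le i\le t\le T}\Omega_t^{(i)}$. Both are nonnegative, the first because $G_0=0$.

**Theorem 1** *Under Assumptions 1 and 2, with $0<\eta<1/L$, and in either Case I or Case II,*

$$\mathbb E[F(\mathbf w_T)-F(\mathbf w^*)]\le\nu^T[F(\mathbf w_0)-F(\mathbf w^*)]+(1-\nu^T)\,\mathbb E[Z],\tag{2}$$

*where*

$$\nu=1-\gamma+\gamma(1-\eta\mu)^E,\qquad Z=\frac{\rho_1+2\mu G_{max}+2\mu\Omega_{max}}{2\eta\mu^2}.$$

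**Relation to the statement in [4]:** Case I is the theorem of [4], with the same rate, constants and range of parameters. Case II is an addition. Our statement makes explicit three conventions on which the original proof relies.

- In steps (c) and (d) of its inequality (8), that proof takes the weights out of a conditional expectation and applies the noise bound under the same conditioning. Case I expresses this. With no condition on the weights, the bound is false (Section C.1).
- It writes the maximum in $G_{max}$ over $1\le t\le T$, but also uses $G_0=0\le G_{max}$. We therefore include $t=0$. Without it, the bound is false (Section C.2).
- It treats $G_{max}$ and $\Omega_{max}$ as constants. If they are constants, or are replaced by nonrandom upper bounds, the expectation around $Z$ disappears.

## B Proof of Theorem 1

### B.1 Notation for the proof

Let $f=F-F(\mathbf w^*)\ge0$ and $r=1-\eta\mu\in(0,1)$. The definition of $Z$ then reads

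$$(1-r)Z=\frac{\rho_1}{2\mu}+G_{max}+\Omega_{max}.\tag{3}$$

Fix a round $t<T$, and abbreviate weighted sums over its surviving benign models by

$$\langle X\rangle=\sum_{i=0}^t\sum_{k\in B_t^{(i)}}p_t(i,k)\,X_i(k).$$

These weights total at most one. Hence $\mathbb E\langle\varepsilon^j\rangle\le\rho_1$ in Case I, by conditioning each term on its weight. In Case II, bounding each weight by one gives $\mathbb E\langle\varepsilon^j\rangle\le K\rho_1$. In both cases,

$$\mathbb E\langle\varepsilon^j\rangle\le\frac{\rho_1}{\eta\mu}.\tag{4}$$

### B.2 Key lemma and its proof

We need one deterministic inequality. It is Lemma 2.1 of Friedlander and Schmidt [2] with $1/\eta$ as the smoothness constant, and inequality (7) of [4] is its averaged form.

**Lemma 1** *For all vectors $\mathbf w$ and $\mathbf g$,*

$$f(\mathbf w-\eta\mathbf g)\le rf(\mathbf w)+\frac\eta2\|\mathbf g-\nabla F(\mathbf w)\|^2.$$

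*Proof of Lemma 1.* Put $\mathbf h=\nabla F(\mathbf w)$. Strong convexity gives Polyak's inequality [5]:

$$f(\mathbf w)\le\mathbf h^\top(\mathbf w-\mathbf w^*)-\frac\mu2\|\mathbf w-\mathbf w^*\|^2\le\frac{\|\mathbf h\|^2}{2\mu}.$$

Smoothness and $\eta L<1$ give

$$f(\mathbf w-\eta\mathbf g)\le f(\mathbf w)-\eta\,\mathbf h^\top\mathbf g+\frac\eta2\|\mathbf g\|^2=f(\mathbf w)-\frac\eta2\|\mathbf h\|^2+\frac\eta2\|\mathbf g-\mathbf h\|^2.$$

Substituting $\|\mathbf h\|^2\ge2\mu f(\mathbf w)$ proves the lemma. ∎

### B.3 Proof of the theorem

We may assume $\mathbb E[Z]<\infty$, since otherwise (2) is trivial. Describe round $t$ by the sequence

$$S_0=f(\mathbf w_t),\qquad S_j=\langle f(\mathbf w^j)\rangle+\Omega_{max}\quad(1\le j\le E).$$

Apply Jensen's inequality to (1). The adversarial terms total $\sum_i\alpha_t^{(i)}\Omega_t^{(i)}\le\Omega_{max}$, so

$$f(\mathbf w_{t+1})\le(1-\gamma)S_0+\gamma S_E.\tag{5}$$

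Next, $\langle f(\mathbf w^j)\rangle\le S_j+G_{max}$ for every $j$. This is immediate for $j\ge1$, and for $j=0$ it follows from

$$\langle f(\mathbf w^0)\rangle\le\sum_{i=0}^t\alpha_t^{(i)}f(\mathbf w_i)=f(\mathbf w_t)+G_t.$$

Summing Lemma 1 with the weights $p_t(i,k)$ therefore gives, for $0\le j<E$,

$$S_{j+1}\le rS_j+G_{max}+\Omega_{max}+\frac\eta2\langle\varepsilon^j\rangle.\tag{6}$$

Inequalities (5) and (6) hold for every outcome. Together with (4), they show inductively that all $S_j$ and $f(\mathbf w_t)$ have finite means. By (3) and (4), the last three terms of (6) have total mean at most $(1-r)\mathbb E[Z]$. Thus

$$\mathbb E[S_{j+1}-Z]\le r\,\mathbb E[S_j-Z].$$

Using this $E$ times in (5), we obtain

$$\mathbb E[f(\mathbf w_{t+1})-Z]\le(1-\gamma+\gamma r^E)\,\mathbb E[S_0-Z]=\nu\,\mathbb E[f(\mathbf w_t)-Z].$$

This holds for every $t<T$. Hence $\mathbb E[f(\mathbf w_T)-Z]\le\nu^T\,\mathbb E[f(\mathbf w_0)-Z]$, which is (2). ∎

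## C Additional discussions on the hypotheses

The proof above is complete. The two examples below show why the conventions of Section A.3 have to be stated.

### C.1 Impact of noise-dependent weights

Assumptions 1 and 2 say nothing about the public data, so loss-weighted averaging may favor the noisiest model. This can break the bound as soon as the condition $K\eta\mu\le1$ of Case II fails.

**Proposition 1** *Let $K$ be an integer and let $\eta,\mu>0$ satisfy $\eta\mu<1<K\eta\mu$. There is an instance of Sageflow with $K$ devices, no stragglers and no adversaries that satisfies Assumptions 1 and 2 and $\eta<1/L$, but violates (2).*

*Proof of Proposition 1.* Choose $L\in[\mu,1/\eta)$ with $KL\eta^2\mu>1$. Work on the real line with the sample loss $\frac L2(w-\xi)^2$. Each device holds $n\ge2$ samples, one equal to $n-1$ and the rest equal to $-1$. The devices independently draw one uniform sample per update. The samples have mean zero and second moment $n-1$. Hence $f(w)=Lw^2/2$, and the mean squared gradient error equals $\rho_1=L^2(n-1)$ at every $w$.

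Let the public data be the single sample $n-1$, and let the filter accept every model. Take $w_0=0$ and $E=T=\gamma=1$. Then $G_{max}=\Omega_{max}=0$, and the right side of (2) equals $\rho_1/(2\mu)$.

Each device returns $\eta L(n-1)$ or $-\eta L$. Both have positive public loss, and the first has the smaller one. So whenever some device draws $n-1$, we have $w_1\to\eta L(n-1)$ as $\delta\to\infty$. There are finitely many outcomes, and therefore

$$\liminf_{\delta\to\infty}\frac{\mathbb E[f(w_1)]}{\rho_1/(2\mu)}\ge L\eta^2\mu\,(n-1)\Big[1-\Big(1-\frac1n\Big)^K\Big].$$

As $n\to\infty$, the right side tends to $KL\eta^2\mu>1$. Choosing $n$ and then $\delta$ large enough violates (2). ∎

The failure also occurs with $\delta=1$. Take $K=2$, $n=4$, $\mu=L=1$ and $\eta=0.9$. The possible local models are $2.7$ and $-0.9$, and when both occur their weights are in the ratio $169:1$. Thus $w_1>8/3$ with probability $7/16$, which gives $\mathbb E[f(w_1)]>14/9$. The right side of (2) is only $3/2$.

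### C.2 Impact of omitting $G_0$

Take $F(w)=w^2/2$ with exact gradients, so that $\mu=L=1$ and $\rho_1=0$. Let $w_0=0$, $\eta=1/2$, $E=T=\gamma=1$ and $\lambda=\delta=0$, with equal dataset sizes and no filtering.

In round 0, the server receives one benign model, equal to $0$, and two adversarial models, equal to $3$. Then $w_1=2$, $f(w_1)=2$ and $\Omega_0^{(0)}=3$. In round 1, it receives three benign models, two of which started in round 0. Then $G_1=\frac23(0-2)=-\frac43$.

If $G_{max}$ were the maximum over $t\ge1$ only, (2) would assert $2\le3-\frac43$, which is false.

## D Additional discussions on earlier work

**Comparison with the proof in [4]:** The only earlier proof of this theorem known to us is the original one, which its authors base in part on the analysis of FedAsync [6]. We keep three of its ingredients: the descent inequality, convexity, and the comparison of a stale model with the current one through $G_t$.

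The original proof first establishes an $E$-step estimate for each device, using iterated conditional expectations and a geometric sum. It then passes through three layers of averaging while tracking the benign mass of each group. It ends with a second chain of conditional expectations, a second geometric sum, and a comparison of the resulting constant with $Z$.

Section B replaces these steps with the two pathwise inequalities (5) and (6). The local updates and the server update contract toward the same value $\mathbb E[Z]$, so there is no series to sum and no final constant to estimate. Subtracting a fixed point is itself a standard device in the analysis of SGD; see [1, Theorem 4.6]. What is specific to this proof is the sequence $S_j$, which puts noise, staleness and attacks into one recursion with that fixed point.

The shorter route also avoids two steps of [4] that do not hold as written:

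- Step (e) of its inequality (8) drops factors in $[0,1]$ from the terms $F(\mathbf w_i)-F(\mathbf w_{t-1})$, which may be negative.
- Its final comparison of the noise terms needs $E\eta^2\mu^2\le1-(1-\eta\mu)^E$, which fails whenever $E\ge(\eta\mu)^{-2}$. The proof above covers every $E\ge1$.

**Comparison with FedLBW [3]:** Kundroo, Singh and Kim also study weights inversely proportional to a server-side loss. They bound the average squared gradient norm of a synchronous scheme, assuming bounded gradients and a bound on the deviation of the weights from uniform. Their result has no staleness or adversarial term, and it does not give (2).
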